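\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=2.2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mar}{\operatorname{margin}}
\newcommand{\En}{\operatorname{En}}

\title{Smoothed Complexity of Data-Driven Configuration for Linkage Clustering of Euclidean Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
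\maketitle

\begin{abstract}
Choosing the best exponent for power-mean linkage is NP-hard, and one instance can have exponentially many cluster trees. Sharma recently showed that the expected number of trees is polynomial when all pairwise distances are drawn independently. Distances between points in $\R^d$ are strongly dependent, so that argument does not apply to them. We analyze the model in which $n$ arbitrary points receive Gaussian noise. On any fixed compact interval of positive exponents, the number of trees is polynomial with high probability in every fixed dimension. It is also polynomial, with a degree independent of $d$, whenever $d=\Omega(\log n)$. In every dimension it is at most a polynomial times $n^{O(\log n/d)}$. For $d\ge4$, a Turing machine finds an exact empirical risk minimizer within the same bounds, with no root-isolation oracle. The proofs show that linkage, including ordinary average linkage, avoids near-ties on perturbed points, although it chooses its comparisons adaptively from an exponentially large family.
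\end{abstract}

\section{Introduction}
Agglomerative clustering starts from singletons and repeatedly merges the two closest clusters. Its output depends on how closeness is measured, and different applications favor different rules. Data-driven algorithm design~\cite{GR} selects the rule from a parameterized family by looking at sample instances. A basic family, studied by Balcan, Nagarajan, Vitercik, and White~\cite{BNVW}, uses the power mean of order $\alpha$ of the distances between two clusters. The case $\alpha=1$ is average linkage.

Given training instances and a loss on cluster trees, empirical risk minimization (ERM) asks for an exponent of least average loss. The loss is piecewise constant in $\alpha$. The number of pieces controls both the sample size and the cost of exhaustive optimization, and it can be exponential~\cite{BNVW}. Sharma~\cite{Sharma} proved that ERM is NP-hard, using metrics whose successful exponents lie in $[1,2]$. The same paper bounds the expected number of pieces by a polynomial when the $\binom n2$ distances are independent with bounded densities. It deduces efficient ERM given an exact root-isolation oracle, and asks about other perturbation models and about Turing machines.

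Most clustering inputs are feature vectors, and measurement noise acts on the vectors. We ask whether such noise makes tuning tractable.

\paragraph{From independent distances to perturbed points.}
A single distance affects only one candidate merge at a time, and it stops mattering once that merge occurs. Varying it therefore changes the tree at most $n-1$ times, which is the key lemma of~\cite{Sharma}. In $\R^d$ with $d\ll n$, one distance cannot be varied alone. Moving a point affects every later merge of its cluster, and there may be $n-1$ of them. A union bound over all possible comparisons also fails, since these involve arbitrary subsets of the input.

The two noise models can behave very differently. With independent edge weights, the best bisection of a graph beats the second best by an inverse-polynomial amount~\cite{BV}. With squared distances between random points on a line, minimum bisection is balanced number partitioning, whose best discrepancies are exponentially small~\cite{KKLO}. A proof for points has to use the structure of linkage itself.

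\paragraph{Main results.}
Fix a compact interval of positive exponents.
\begin{enumerate}[label=\textbf{R\arabic*.},itemsep=3pt]
\item \textbf{Few trees.} For Gaussian-perturbed points, the number of trees is polynomial in every fixed dimension and in every dimension $d=\Omega(\log n)$. It is always at most a polynomial times $n^{O(\log n/d)}$ (Theorem~\ref{thm:path}). Without noise it can be exponential on Euclidean inputs (Proposition~\ref{prop:worst}).
\item \textbf{No near-ties.} At each fixed exponent, every merge wins by at least the reciprocal of the same bound (Theorem~\ref{thm:margin}). This applies in particular to average linkage.
\item \textbf{Exact ERM on a Turing machine.} For $d\ge4$, ERM takes time linear in the number of trees, up to polynomial factors (Theorem~\ref{thm:erm}). On compact intervals, the algorithm also removes the oracle from the independent-distance result of~\cite{Sharma} (Corollary~\ref{cor:edges}).
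\end{enumerate}
Table~\ref{tab:results} compares the models. We do not obtain a polynomial bound when $d$ tends to infinity more slowly than $\log n$. Unlike~\cite{Sharma}, we do not treat unbounded exponents.

\begin{table}[htbp]\centering\small
\caption{Number of trees on a fixed compact interval of positive exponents. Here $\sigma$ is the noise level and $\delta$ is the failure probability.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}lXl@{}}\toprule
\textbf{Input} & \textbf{Number of trees} & \textbf{Reference}\\\midrule
Worst-case metric & $2^{\Omega(n)}$ & \cite{BNVW}\\
Worst-case points in $\R^n$ & $2^{\Omega(n)}$ & Proposition~\ref{prop:worst}\\
Independent distances, density $\le\kappa$ & $O(\kappa n^5\sqrt{\log n})$ in expectation & \cite{Sharma}\\
Perturbed points, $d$ fixed & $\poly(n/\sigma\delta)$ & Theorem~\ref{thm:path}\\
Perturbed points, $d=\Omega(\log n)$ & $\poly(nd/\sigma)$ in expectation & Theorem~\ref{thm:path}\\
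Perturbed points, any $d\ge2$ & $\poly(nd/\sigma\delta)\,n^{O(\log n/d)}$ & Theorem~\ref{thm:path}\\\bottomrule
\end{tabularx}
\end{table}

\section{Power-mean linkage on perturbed point sets}\label{sec:model}
Let $n\ge3$, $d\ge2$, and $0<\sigma\le1$. An adversary chooses $\mu_1,\dots,\mu_n$ in the unit ball of $\R^d$. The input consists of independent points $x_i\sim\mathcal N(\mu_i,\sigma^2\mathrm{Id})$. Put $f_\alpha(t)=(t^\alpha-1)/\alpha$ and $f_0(t)=\ln t$. The \emph{score} of two disjoint clusters is
\[
s(U,V)=\frac1{|U||V|}\sum_{u\in U,\,v\in V}f_\alpha(\|x_u-x_v\|).
\]
This is an increasing function of the power mean of the cross distances. Power-mean linkage therefore merges a pair of least score at each step. We call its ordered sequence of merges the \emph{run}. The run determines the tree.

Let $\mar(\alpha,x)$ be the smallest gap between the two least scores at any step with at least three clusters. For an interval $I$, let $K$ be the number of $\alpha\in I$ with margin zero. The run is constant between consecutive such exponents, so at most $2K+1$ runs occur on $I$ under any deterministic tie rule. Throughout, $I=[a_-,a_+]$ is fixed, with rational endpoints $a_-<a_+$. We assume $a_->0$ unless stated otherwise.

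\begin{proposition}[Exponentially many Euclidean trees]\label{prop:worst}
For every $k\ge1$, there are $n=2k+4$ points in $\R^n$ with at least $2^k$ distinct trees on $I$.
\end{proposition}
The proof adapts the constructions of~\cite{BNVW,Sharma} and is in Appendix~\ref{app:worst}. To state the upper bounds, write
\[
\Gamma(\delta)=\min\left\{\Bigl(\frac n{\sigma\delta}\Bigr)^{c_{I,d}},\ \Bigl(\frac{nd}{\sigma\delta}\Bigr)^{c_I}n^{c_I(\log n)/d}\right\},
\]
where $c_I$ and $c_{I,d}$ are sufficiently large constants depending only on their subscripts.

\begin{theorem}[Smoothed path complexity for points]\label{thm:path}
For every $\delta\in(0,1)$, we have $K\le\Gamma(\delta)$ with probability at least $1-\delta$. Moreover, if $d\ge c_I$, then
\[
\E K\le(nd/\sigma)^{c_I}\,n^{c_I(\log n)/d}.
\]
The expectation bound also holds for intervals that contain zero or negative exponents.
\end{theorem}

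\begin{theorem}[Smoothed margin]\label{thm:margin}
For every fixed $\alpha\in I$ and $\delta\in(0,1)$, we have $\mar(\alpha,x)\ge1/\Gamma(\delta)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof idea, with full proofs in Appendices~\ref{app:hide}--\ref{app:path}]
Both theorems follow once the probability of a margin below $\eps$ is bounded linearly in $\eps$. Take a cluster involved in a near-tie and walk down its tree, always entering the smaller child. This reaches a point $p$ that has taken part in at most $\log_2n$ merges. Hide $x_p$ and reveal the other points. Only $n^{O(\log n)}$ histories of $p$ remain possible, and for each of them the noise in $x_p$ makes a near-tie unlikely. This gives a quasi-polynomial bound. We then reduce the number of histories in two ways.

In fixed dimension, each merge has only a constant number of possible partners at a given distance scale. Clusters can overlap in space, so this does not follow from volume alone. We first prove that a cluster's mean internal dissimilarity is a constant factor below the height at which it formed.

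In high dimension, we also reveal a small cube containing $x_p$. Many histories can survive only if one of them has many near-ties. Half of the clusters in these near-ties contain a shallow point that appears in none of the earlier ones. The noise of those points makes the gradients of the near-ties independent. Thus $x_p$ would lie close to a surface of high codimension, which is unlikely enough to pay for all $n^{O(\log n)}$ histories.
\end{proof}

\section{Exact empirical optimization and sample complexity}\label{sec:erm}
Consider $m$ independently perturbed instances with $n$ points each, and let $K_1,\dots,K_m$ be their values of $K$. Each instance has a rational loss computable in polynomial time from its run. The root-Hamming and Dasgupta losses shown hard in~\cite{Sharma} are examples. The algorithm may read as many bits of each coordinate as it needs, and is charged for them.

\begin{theorem}[ERM without an oracle]\label{thm:erm}
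There is a deterministic Turing algorithm that, given $\sigma$ and $\delta$, runs in time
\[
(1+K_1+\dots+K_m)\cdot\poly\bigl(m,n,d,\log(1/\sigma\delta)\bigr)
\]
and returns a rational $\widehat\alpha\in I$. With probability at least $1-\delta$ over the noise:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $d\ge4$, then $\widehat\alpha$ minimizes the empirical loss over all real $\alpha\in I$;
\item if $d\in\{2,3\}$, then the exponents with smaller empirical loss have measure at most $\delta$.
\end{enumerate}
\end{theorem}
By Theorem~\ref{thm:path}, the running time is polynomial with high probability when $d$ is fixed or $d=\Omega(\log n)$. The error parameter $\delta$ of Theorem~\ref{thm:erm} may be exponentially small.

\begin{corollary}[Independent distances]\label{cor:edges}
Suppose instead that all distances are independent, lie in $[1,2]$, and have densities at most $\kappa$. On any fixed compact $I\subset\R$, a Turing algorithm finds an exact empirical minimizer with probability $1-\delta$, in expected time $\poly(m,n,\kappa,\log(1/\delta))$.
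\end{corollary}
Both proofs are in Appendix~\ref{app:erm}. The path bound also has a statistical consequence. The worst-case pseudodimension of this family is $\Theta(n)$~\cite{BNVW}. In our polynomial regimes, the required sample size is logarithmic in $n$.

\begin{corollary}[Sample complexity]\label{cor:sample}
Draw the means and a $[0,1]$-valued loss on runs from any distribution, and then perturb the points. With $O(\eps^{-2}\log(\Gamma(\eps)/\delta))$ independent instances, empirical and expected losses differ by $O(\eps)$ uniformly over $I$, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Set the loss to zero on instances with $K>\Gamma(\eps)$. This changes expected losses by at most $\eps$. By Hoeffding's inequality it changes empirical losses by at most $2\eps$, with probability $1-\delta/2$. The modified class has at most $1+2t\Gamma(\eps)$ loss vectors on $t$ instances. Its pseudodimension is therefore $O(\log\Gamma(\eps))$, and the standard uniform convergence bound applies.
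\end{proof}

\section{Related work}
\paragraph{Configuration of linkage algorithms.}
Balcan et al.~\cite{BNVW} determined the worst-case pseudodimension of several linkage families. Algorithms that enumerate the cells of an execution tree appear in~\cite{BDL,BSS}, and ours follows that pattern. Dispersion bounds for linkage families under bounded-density distances appear in~\cite{BDP,BNS}. The closest work is~\cite{Sharma}, which covers all real exponents for independent distances. Our hiding argument is modeled on its one-edge lemma. We are not aware of an earlier subexponential bound for perturbed points in dimension $2\le d\ll n$.

\paragraph{Smoothed analysis of geometric algorithms.}
Gaussian perturbation was introduced by Spielman and Teng~\cite{ST}. Noise on points is the model used for the running times of $k$-means~\cite{AMR} and 2-opt~\cite{ERV}. Bounds that hold with probability $1-\delta$ and are polynomial in $1/\delta$ follow the convention of Beier and V\"ocking~\cite{BV}. Our factor $n^{O(\log n/d)}$ has the same form as the gain achieved by differencing algorithms for balancing numbers and vectors~\cite{KK,TMR}. Those algorithms also merge objects over logarithmically many levels, and they use the merges to create very close ties.

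\paragraph{Packing and metric entropy.}
Packing arguments for complete linkage in fixed dimension appear in~\cite{ABKS}, where they give approximation guarantees. Our packing lemma uses Schoenberg's embedding~\cite{Sch} and Maurey's sampling argument~\cite{Pis}. Applying the latter at two scales is a standard device for the entropy of convex hulls~\cite{BP}. Following the smaller child is the idea behind heavy-path decomposition~\cite{SlT}.

\section{Research directions}
\paragraph{Is the bound polynomial in all dimensions at once?}
The remaining range is $\omega(1)\le d\le o(\log n)$, where our overhead is $n^{o(\log n)}$. The high-dimensional argument takes roughly a $d$th root of the number of histories. The constant in our packing lemma grows too fast with $d$ for this to close the gap.

\paragraph{What happens near single and complete linkage?}
When $|\alpha|$ grows with $n$, a shallow point may have almost no influence on its cluster's scores. A bound on the whole real line would need a different choice of hidden point.

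\paragraph{Can optimization be made exact in dimensions two and three?}
There the algorithm may miss a set of exponents of exponentially small measure. Extending Lemma~\ref{lem:sep} to these dimensions would remove the exception.

\appendix

\section{Hidden points and local estimates}\label{app:hide}
Constants in $O(\cdot)$ depend only on $I$, and those in $O_d(\cdot)$ also depend on $d$. Until Appendix~\ref{app:path}, the exponent $\alpha\in I$ is fixed. We break ties by a fixed total order on pairs of subsets of $[n]$. This choice does not affect margins.

\subsection{Restricted runs}
The \emph{height} of a merge is its score. Heights are nondecreasing, because $s(A\cup B,U)$ is a weighted average of $s(A,U)$ and $s(B,U)$. The \emph{nodes} of a run are all its clusters. We order them by birth, with the singletons first in order of index. The nodes created by an initial segment of the run form a \emph{forest}. The \emph{light leaf} of a node is reached by repeatedly entering the smaller child, with a fixed rule for equal sizes. It lies at most $\log_2n$ levels below the node.

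For $Z\subseteq[n]$, let $\T(Z)$ be the set of nodes of the run on the points outside $Z$. Let $e_Z(S)$ be the height at which $S$ is absorbed in that run, with $e_Z(S)=\infty$ for the root. These objects do not depend on the points in $Z$, and $|\T(Z)|<2n$.

\begin{lemma}[Restriction]\label{lem:restrict}
Suppose that at some stage $Z$ is a union of current clusters, and the next merge has height $h$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The merges made so far outside $Z$ are an initial segment of the run on $[n]\setminus Z$. Every later merge of that run has height at least $h$.
\item If $Z$ is a single cluster, then $s(Z,S)\ge\min\{e_Z(S),h\}$ for every $S\in\T(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each merge outside $Z$ was best among all pairs, hence best among pairs outside $Z$. The next merge of the restricted run joins two current clusters, so its height is at least $h$. Monotonicity of heights gives (i).

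For (ii), suppose $S$ has already been absorbed. At that step every cluster inside $Z$ had score at least $e_Z(S)$ with $S$, and averaging gives the claim. Otherwise $S$ is a union of current clusters, each having score at least $h$ with $Z$.
\end{proof}

Let $|Q|\le3$ and fix the points outside $Q$. Put $L=3\lceil\log_2n\rceil+3$. A forest is \emph{$Q$-shallow} if, for some positions of the points in $Q$, it is reached after at most $L$ merges that involve a cluster meeting $Q$. The list of $Q$-shallow forests depends only on the points outside $Q$.

\begin{lemma}[Few shallow forests]\label{lem:hide}
There are at most $H:=n(6n+4)^L=n^{O(\log n)}$ forests that are $Q$-shallow.
\end{lemma}
\begin{proof}
Describe in order the merges that involve $Q$. Before each one, the clusters meeting $Q$ are known, and so is their union $Z$. One of these at most three clusters joins another of them or, by Lemma~\ref{lem:restrict}, a node of $\T(Z)$. In the latter case its descendants are also known. Including the option to stop, there are at most $6n+4$ choices. At the end, the rest of the forest is one of at most $n$ initial segments of the run outside $Z$.
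\end{proof}

\subsection{Tame configurations and cubes}
Let $N\ge(nd/\sigma)^2$. A configuration is \emph{$N$-tame} if $\|x_i\|\le N$ and $\|x_i-x_j\|\ge1/N$ for all $i\ne j$. It is \emph{$N$-regular} if, in addition, every point is at distance at least $1/N$ from the line through any two others, and any two of the $\binom n2$ distances differ by at least $1/N$. We usually omit $N$. We have
\begin{equation}\label{eq:regular}
\Pr[x\text{ is not regular}]\le(nd)^{O(1)}/(\sigma N).
\end{equation}
Indeed, Markov's inequality handles the norms. A point lies in a fixed slab of width $2/N$ with probability at most $1/(\sigma N)$. It lies in a fixed spherical shell of that width with probability $O(d^{3/2}/\sigma N)$, as one sees by integrating along a coordinate in which the radius has slope at least $d^{-1/2}$.

A \emph{comparison} is a function $F=s(U,V)-s(U',V')$, where $\{U,V\}$ and $\{U',V'\}$ are distinct pairs of blocks of one partition. Define the \emph{force}
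\[
g_U(y)=\sum_{q\in U}\|y-x_q\|^{\alpha-2}(y-x_q),
\qquad\text{so that}\qquad
\nabla_{x_p}s(A,U)=\frac{g_U(x_p)}{|A||U|}\quad(p\in A).
\]

Fix the points outside a set $Q$. Tile the remaining coordinates by dyadic cubes of side $\rho\le N^{-c_1}$, where $c_1=c_1(I)$ is large. A cube is \emph{active} if it contains a tame configuration. On an active cube all distances lie in $[1/(2N),3N]$. Hence all derivatives of scores in $(\alpha,x)$ up to order four are at most $N^{O(1)}$, with an exponent that does not depend on $c_1$. For large $c_1$, the Gaussian density varies by a factor at most two on the cube.

\begin{lemma}[Cube estimate]\label{lem:cube}
If a comparison $F$ has $\|\nabla_QF\|\ge N^{c_1}\rho$ at some point of an active cube of side $\rho$, then $\Pr[\,|F|\le\eps\mid x_Q\text{ lies in the cube}\,]\le\eps/\rho^2$.
\end{lemma}
\begin{proof}
Some partial derivative has magnitude at least $N^{c_1}\rho/\sqrt{nd}$ at that point, and at least half of this throughout the cube. Integrate along that coordinate.
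\end{proof}

Given a starting side $\rho_0$, put $\rho_j=2^{-j}\rho_0$. The \emph{scale} of $F$ at a tame $x$ is the least $j\ge0$ with $\|\nabla_QF(x)\|\ge N^{c_1}\rho_j$. Lemma~\ref{lem:cube} applies to the $\rho_j$-cube containing $x$. If $j\ge1$, then $\|\nabla_QF\|\le3N^{c_1}\rho_j$ throughout that cube.

\section{Packing of clusters in fixed dimension}\label{app:pack}
Here $a_->0$. For nonempty finite sets, not necessarily disjoint, put
\[
\Psi(U,V)=\frac1{|U||V|}\sum_{u\in U,\,v\in V}\|u-v\|^\alpha,\qquad
\En(U,V)=\Psi(U,V)-\frac{\Psi(U,U)+\Psi(V,V)}2 .
\]
In this appendix heights are measured by $\Psi=1+\alpha s$, and singletons are born at height zero. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\Psi(U,W)\le2^{a_+}\bigl(\Psi(U,V)+\Psi(V,W)\bigr).
\end{equation}

\begin{lemma}[Entropy]\label{lem:entropy}
There is $\nu=\nu(I,d)\in(0,1)$ with the following property. For $0<\eps\le1$, a family of finite sets with $\Psi(\{0\},U)\le1$ and pairwise $\En(U,V)\ge\eps$ has at most $\exp(O_d(\eps^{-\nu}))$ members.
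\end{lemma}
\begin{proof}
Let $k=\lceil a_+/2\rceil$ and $\beta=\alpha/k\in(0,2]$. By Schoenberg's theorem~\cite{Sch}, there is a map $\phi$ from $\R^d$ into a Hilbert space with $\phi(0)=0$ and $\|\phi(u)-\phi(v)\|^2=\|u-v\|^\beta$. Expand
\[
\|u-v\|^\alpha=\bigl(\|\phi(u)\|^2+\|\phi(v)\|^2-2\langle\phi(u),\phi(v)\rangle\bigr)^k .
\]
The quantity $-2\En(U,V)$ is the double integral of this kernel against the difference of the uniform measures on $U$ and $V$. Terms that depend on only one variable integrate to zero. Every other term is a constant times an inner product of two features $\|\phi\|^{2i}\phi^{\otimes l}$ with $1\le2i+l\le2k-1$. Let $\Phi$ be the direct sum of these features, and let $\E_U$ denote the average over $u\in U$. Then
\begin{gather*}
\En(U,V)\le O(1)\,\|\E_U\Phi-\E_V\Phi\|^2,\qquad
\|\Phi(u)\|\le O(1)(1+\|u\|)^{\alpha-\beta/2},\\
\|\Phi(u)-\Phi(v)\|\le O(1)(1+\|u\|+\|v\|)^\alpha\|u-v\|^{\beta/2}.
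\end{gather*}
For $\eta\le1/2$, let $\pi_\eta$ round points to a grid with cells of diameter $\Theta(\eta^{2/\beta})$ inside a ball of radius $\Theta(\eta^{-2/\beta})$, and send all other points to $0$. With suitable constants, $\E_U\|u\|^\alpha\le1$ implies $\E_U\|\Phi(u)-\Phi(\pi_\eta u)\|\le\eta$. The range of $\pi_\eta$ has at most $\eta^{-c}$ points, for some $c=c(I,d)\ge2$.

We may assume that $\eps$ is small. Put $\eta=\eps^{1/(2c)}$ and $\eta'=\sqrt\eps$. Up to an error of norm $\sqrt\eps$,
\[
\E_U\Phi=\E_U\Phi(\pi_\eta u)+\E_U\bigl[\Phi(\pi_{\eta'}u)-\Phi(\pi_\eta u)\bigr].
\]
The first term lies in a ball of radius $O(1)$ in a fixed subspace of dimension at most $\eps^{-1/2}$. The second is $2\eta$ times a convex combination of zero and $\eps^{-O_d(1)}$ fixed unit vectors. Sampling $t=\lceil4\eta^2/\eps\rceil$ vectors from this combination gives mean squared error at most $4\eta^2/t\le\eps$, so some sample has error at most $\sqrt\eps$.

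The vectors $\E_U\Phi$ are therefore covered by $\exp(O_d(\eps^{-1+1/c}\ln(1/\eps)))$ balls of radius $3\sqrt\eps$. Two sets in the same ball have $\En=O(\eps)$. Rescale $\eps$ by a constant and take $\nu=1-1/(2c)$.
\end{proof}

Let $\mathcal P_t$ be the partition obtained after all merges of height less than $t$. Distinct members of $\mathcal P_t$ satisfy $\Psi(U,V)\ge t$.

\begin{lemma}[Slack]\label{lem:slack}
There is $\zeta=\zeta(I,d)>0$ such that, for every finite subset of $\R^d$, every node $W$ born at height $h$ satisfies $\Psi(W,W)\le(1-\zeta)h$.
\end{lemma}
\begin{proof}
For a node $U$, let $\chi_U(\tau)$ be the probability that two independent uniform points of $U$ lie in the same member of $\mathcal P_\tau$. This is nondecreasing in $\tau$. The height of a merge is the mean of $\|u-v\|^\alpha$ over the pairs that it joins. Hence $\Psi(U,U)$ is the expected height at which two random points of $U$ are joined. If $U$ is born at height at most $t$, this gives
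\begin{equation}\label{eq:slack}
t-\Psi(U,U)=\int_0^t\chi_U(\tau)\,d\tau .
\end{equation}

The lemma is trivial for singletons. Otherwise scale so that $h=1$, and suppose $\Psi(W,W)>1-\zeta$. Call $|U|/|W|$ the mass of $U\subseteq W$. By~\eqref{eq:slack}, $\chi_W(3/4)\le4\zeta$. So every member of $\mathcal P_{3/4}$ inside $W$ has mass at most $\lambda_0=2\sqrt\zeta$. Since $\Psi(W,W)\le1$, some $o\in W$ has $\Psi(\{o\},W)\le1$. Define
\[
\lambda_j=2^{-j}\lambda_0,\qquad
\eps_j=\Bigl(\frac c{\ln(1/\lambda_j)}\Bigr)^{1/\nu},\qquad
t_0=\frac34,\qquad t_{j+1}=t_j-4\eps_j .
\]
By Lemma~\ref{lem:entropy} and a dilation, we can choose $c=c(I,d)$ so that a family with $\Psi(\{o\},U)\le4$ and pairwise $\En\ge\eps_j$ has at most $\lambda_j^{-1/2}$ members. Because $\nu<1$, a small enough $\zeta$ gives $\sum_j4\eps_j<1/2$ and $\sum_j\sqrt{\lambda_j}<1/2$.

We construct families $\mathcal U_j\subseteq\mathcal P_{t_j}$ whose members have mass at most $\lambda_j$. Let $\mathcal U_0$ contain all members inside $W$. From $\mathcal U_j$, first discard the sets with $\Psi(\{o\},U)>4$. Then discard those with $t_j-\Psi(U,U)>\eps_j$. Sets of the second kind have pairwise $\En\ge\eps_j$, so their total mass is at most $\sqrt{\lambda_j}$. Each remaining $U$ has $\chi_U(t_{j+1})\le1/4$ by~\eqref{eq:slack}. Its pieces in $\mathcal P_{t_{j+1}}$ therefore have at most half its mass. These pieces form $\mathcal U_{j+1}$.

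All discarded sets are disjoint, so those of the first kind have total mass at most $1/4$. Hence no $\mathcal U_j$ is empty. This is impossible once $\lambda_j<1/|W|$.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Fix a run, a nonempty finite set $P\subset\R^d$, and $h>0$. At most $O_d(1)$ nodes $S$ are born at height at most $2h$, are not absorbed below height $h$, and satisfy $\Psi(P,S)\le8h$.
\end{lemma}
\begin{proof}
Call these nodes candidates. If one exists, then~\eqref{eq:triangle} gives $\Psi(P,P)=O(h)$. So there is $o\in P$ with $\Psi(\{o\},S)=O(h)$ for every candidate $S$. Call $U\in\mathcal P_h$ \emph{near} if $\Psi(\{o\},U)\le c'h$, for a large constant $c'=c'(I)$. By Lemma~\ref{lem:slack}, members of $\mathcal P_h$ have pairwise $\En\ge\zeta h$. By Lemma~\ref{lem:entropy}, only $O_d(1)$ of them are near.

A candidate is a union of members of $\mathcal P_h$, and by averaging it contains a near one. Suppose $S\subsetneq S'$ are candidates. The sibling $V$ of $S$ lies in $S'$ and has $\Psi(S,V)\le2h$. So $V$ also contains a near member, by~\eqref{eq:triangle} and averaging. Any two candidates are nested or disjoint. Distinct candidates therefore contain distinct sets of near members.
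\end{proof}

\begin{corollary}\label{cor:pack}
At most $N^{O_d(1)}$ of the $Q$-shallow forests are reached at tame configurations.
\end{corollary}
\begin{proof}
We refine the description in Lemma~\ref{lem:hide}. Heights lie in $O(\log N)$ dyadic ranges and are nondecreasing. Recording the range $[h,2h)$ of each of the at most $L$ merges thus costs a factor $2^{O(L+\log N)}$.

Suppose a cluster $A$ meeting $Q$ joins $S\in\T(Z)$. If $A\subseteq Q$, allow all $2n$ choices. This happens at most three times. Otherwise $P=A\setminus Q$ consists of known points and $|P|\ge|A|/4$. Hence $\Psi(P,S)\le4\Psi(A,S)\le8h$. By Lemma~\ref{lem:restrict}(i), $S$ is born by height $2h$ and is not absorbed below $h$ in the run outside $Z$. Lemma~\ref{lem:pack} leaves $O_d(1)$ choices for $S$. Since $L=O(\log n)$, the total is $N^{O_d(1)}$.
\end{proof}

\section{Near-ties in low dimension}\label{app:low}
\begin{proposition}\label{prop:low}
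If $d\ge2$ and $a_->0$, then for every $\eps>0$,
\[
\Pr[x\text{ is regular and }\mar(\alpha,x)\le\eps]\le\eps\,N^{O(1)}\min\{H,N^{O_d(1)}\}.
\]
\end{proposition}
\begin{proof}
Write a near-tie as $|F|\le\eps$, with $F=s(B,C)-s(B',C')$. If the two pairs share a cluster, name it $C=C'$. Otherwise let $B$ and $B'$ be the larger clusters of their pairs. We choose $Q$ so that the current forest is $Q$-shallow.

\emph{Case 1: $B=\{p\}$ and $B'=\{p'\}$.} If $C\ne C'$, then $C$ is a singleton, and we take $Q=\{p\}$. If $C=C'$, let $Q$ consist of the light leaf $q$ of $C$. The component of $\nabla_{x_q}F$ orthogonal to $x_q-x_{p'}$ is at least $N^{-O(1)}$ times the distance from $x_p$ to the line through $x_q$ and $x_{p'}$. In both subcases, $\|\nabla_QF\|\ge N^{-O(1)}$ at every regular configuration.

\emph{Case 2: $|B|+|B'|\ge3$.} Say $|B|\ge2$. Let $Q$ consist of the light leaves of $B'$ and of the two children of $B$.

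Take a union bound over $Q$, condition on the other points, and take a union bound over the shallow forest and the four clusters. By Lemma~\ref{lem:hide} and Corollary~\ref{cor:pack}, it remains to show that each fixed $F$ has $\Pr[x\text{ regular},\,|F|\le\eps]\le\eps N^{O(1)}$. In Case~1 this is Lemma~\ref{lem:cube}.

In Case~2, $F$ is a constant plus $\sum_{p\in Q}F_p(x_p)$. Each $F_p(y)$ is a signed multiple of a sum of terms $f_\alpha(\|y-x_v\|)$ over $v\in C$ or over $v\in C'$, and none of these $v$ is hidden. The Laplacian of such a term is
\[
(\alpha+d-2)\|y-x_v\|^{\alpha-2}\ge a_-\|y-x_v\|^{\alpha-2}.
\]
Take $\rho_0=N^{-O(1)}$ small enough, and consider a $d$-dimensional factor of an active $\rho_0$-cube. On it, some pure second derivative of $F_p$ has magnitude at least $N^{-O(1)}$ throughout. So the probability that $x_p$ lies in such a factor and $\|\nabla F_p(x_p)\|\le\gamma$ is at most $N^{O(1)}\gamma$. The three hidden points are independent. Hence $x$ lies in an active $\rho_0$-cube and has $\|\nabla_QF\|\le\gamma$ with probability at most $N^{O(1)}\gamma^3$. In particular the scale of $F$ is almost surely finite. Summing Lemma~\ref{lem:cube} over the scales gives
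\[
\frac\eps{\rho_0^2}+\sum_{j\ge1}\frac\eps{\rho_j^2}\,N^{O(1)}\rho_j^3\le\eps N^{O(1)}.\qedhere
\]
\end{proof}

\section{Near-ties in high dimension}\label{app:high}
Here $d\ge128$, and $I$ may be any compact interval. Put
\[
r=\min\{\lfloor d/4\rfloor,\lceil\log_2n\rceil+32\},\qquad
\Lambda=NH^{1/r}=N\,n^{O(1+(\log n)/d)} .
\]
Then $r\ge32$ and $H\le\Lambda^r$. Let $\rho$ be a power of $4$ in $[\Lambda^{-c_2}/4,\Lambda^{-c_2}]$, where $c_2=c_2(I)$ is a large constant. The implicit constants in Lemmas~\ref{lem:generic}--\ref{lem:crowd} do not depend on $c_2$. Fix a point $p$, and write $x_{-p}$ for the other points.

\subsection{Forces of shallow clusters are independent}
Let $y\in\R^d$. Call $(x_{-p},y)$ \emph{$\gamma$-degenerate} if all distances $\|y-x_q\|$, $q\ne p$, lie in $[1/(2N),3N]$ and the following holds. For some $q\ne p$, some $\{p,q\}$-shallow forest has nodes $W,U_1,\dots,U_l$ that avoid $p$, with $0\le l\le2r$ and $q\in W\setminus\bigcup_iU_i$, such that $g_W(y)$ is within distance $\gamma$ of the span of $g_{U_1}(y),\dots,g_{U_l}(y)$.

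\begin{lemma}\label{lem:generic}
For each fixed $y$, the pair $(x_{-p},y)$ is $\gamma$-degenerate with probability at most $(\Lambda^{O(1)}\gamma)^r$.
\end{lemma}
\begin{proof}
Fix $q$ and all points other than $p$ and $q$. There are at most $H(2n)^{2r+1}$ choices of the forest and the nodes. We have
\[
g_W(y)=g_{W\setminus\{q\}}(y)+\|y-x_q\|^{\alpha-2}(y-x_q).
\]
Degeneracy thus puts $y-x_q$ within $N^{O(1)}\gamma$ of the span of $g_{W\setminus\{q\}}(y)$ and the $g_{U_i}(y)$. This span does not depend on $x_q$, and its codimension is at least $d-2r-1\ge r$. So the probability is at most $(N^{O(1)}\gamma/\sigma)^r$. Sum over all choices and over $q$.
\end{proof}

\subsection{Encoding the histories in a small cube}
A \emph{history} is a sequence $S_0,\dots,S_{k-1}$ with
\[
A_0=\{p\},\qquad S_i\in\T(A_i),\qquad |S_i|\ge|A_i|,\qquad A_{i+1}=A_i\cup S_i .
\]
Then $k\le\log_2n$ and $|S_0|<|S_1|<\cdots$. Given $x_{-p}$, there are at most $H$ histories.

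Fix $x_{-p}$ and an active cube of side $\rho$ for $x_p$, with center $y$. A history \emph{occurs} in the cube if, at some tame configuration in it, the first $k$ partners of the cluster of $p$ are $S_0,\dots,S_{k-1}$. Write $\bar s$ for scores computed with $x_p=y$. Throughout the cube, $|s-\bar s|\le\eta$, where $\eta=N^{O(1)}\rho$. For a proper subset $A\ni p$, let
\[
m_A=\min\{\bar s(A,S):S\in\T(A),\ \bar s(A,S)<e_A(S)-\eta\}.
\]
The root of $\T(A)$ qualifies, so the minimum exists. Call $S\in\T(A)$ a \emph{contender} for $A$ if
\[
|\bar s(A,S)-e_A(S)|\le\eta\quad\text{(type 1)}\qquad\text{or}\qquad
|\bar s(A,S)-m_A|\le2\eta\quad\text{(type 2)}.
\]
The contenders and their birth order in $\T(A)$ are determined by $A$, $y$, and $x_{-p}$.

\begin{lemma}\label{lem:contender}
In a history that occurs, each $S_i$ is a contender for $A_i$.
\end{lemma}
\begin{proof}
Write $A=A_i$ and $S=S_i$, and let $h=s(A,S)$ at a configuration where the history occurs. Lemma~\ref{lem:restrict}(i) gives $h\le e_A(S)$. If $S$ is not of type~1, it follows that $\bar s(A,S)<e_A(S)-\eta$, and hence $\bar s(A,S)\ge m_A$. Let $S'$ attain $m_A$. Then $s(A,S')<e_A(S')$, so Lemma~\ref{lem:restrict}(ii) gives $h\le s(A,S')\le m_A+\eta$. Thus $\bar s(A,S)\le m_A+2\eta$.
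\end{proof}

For a history that occurs, say that $S$ is \emph{scanned at level $i<k$} if it is a contender for $A_i$ born no later than $S_i$. Let $\F$ be the set of all scanned clusters. By Lemma~\ref{lem:restrict}(i), they are nodes of the run in which the history occurs, and the birth orders agree. Call the cube \emph{crowded} if some history that occurs in it has $|\F|>2(r+\log_2n)$.

\begin{lemma}\label{lem:code}
At most $n^{O(1)}$ histories occur in a cube that is not crowded.
\end{lemma}
\begin{proof}
For each level, record in unary the number of clusters scanned there for the first time. For each such cluster, record a flag saying whether it is one of $S_0,\dots,S_{k-1}$. This takes $k+2|\F|=O(\log n)$ bits.

The record determines the history. Knowing $A_i$, a decoder lists its contenders in birth order. The newly scanned clusters are the first ones on this list that have not been seen before, and their number is recorded. The partners have increasing sizes, so $S_i$ is the smallest flagged cluster that has been seen and not yet used.
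\end{proof}

\begin{lemma}\label{lem:crowd}
The $\rho$-cube containing $x_p$ is crowded with probability at most $(\Lambda^{O(1)}\rho^{1/4})^r$.
\end{lemma}
\begin{proof}
Let $y_0$ be the center of the dyadic cube of side $\sqrt\rho$ that contains $x_p$, and put $\gamma=\rho^{1/4}$. Since $y_0$ is independent of $x_{-p}$, Lemma~\ref{lem:generic} lets us discard the event that $(x_{-p},y_0)$ is $\gamma$-degenerate. Suppose the small cube is crowded. Take a history witnessing this and a run in which it occurs.

\emph{Selecting $r$ near-ties.} Call $W\in\F$ \emph{fresh} if it is a singleton or one of its two children contains no member of $\F$. Under inclusion, the minimal members of $\F$ are fresh, and every member that is not fresh is a branching node. So more than half of $\F$ is fresh. For each level $i$, let $S_i^\circ$ be the first-born contender of type~2. There are at most $\log_2n$ of these. We can therefore choose fresh clusters $W_1,\dots,W_r$, listed in birth order, that differ from every $S_i^\circ$. Let $i$ be a level at which $W_j$ is scanned, and define a function of $x_p$ by
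\[
G_j=\begin{cases}
s(A_i,W_j)-e_{A_i}(W_j),&\text{if $W_j$ has type 1 at level $i$},\\
s(A_i,W_j)-s(A_i,S_i^\circ),&\text{otherwise}.
\end{cases}
\]
In the second case call $S_i^\circ$ the companion of $W_j$. It is born before $W_j$, so it belongs to $\F$. In both cases $|G_j|\le6\eta$ on the small cube.

\emph{Their gradients are independent.} Let $q$ be the light leaf of a child of $W_j$ that contains no member of $\F$. If $W_j$ is a singleton, let $q$ be its element. No member of $\F$ born before $W_j$ contains $q$. When $W_j$ is born, $p$ has taken part in at most $\log_2n$ merges, and $q$ in at most $\log_2n+1$. So the forest at that moment is $\{p,q\}$-shallow.

Apply nondegeneracy with $W=W_j$, taking as the $U$'s the clusters $W_1,\dots,W_{j-1}$ and the companions of $W_1,\dots,W_j$. It shows that $\nabla G_j(y_0)$ is at distance at least $\gamma/n^2$ from the span of $\nabla G_1(y_0),\dots,\nabla G_{j-1}(y_0)$. By the Cauchy--Binet formula, some $r\times r$ minor of the Jacobian of $(G_1,\dots,G_r)$ at $y_0$ has magnitude at least $(\gamma/(n^2\sqrt d))^r$.

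\emph{Volume.} Condition on $x_{-p}$ and $y_0$. The tuple $(G_1,\dots,G_r)$ is specified by a history and, for each $j$, a level and one or two nodes. So it belongs to a fixed list of at most $H(4n^3)^r$ tuples. On the large cube, each $G_j$ differs from its linearization at $y_0$ by at most $N^{O(1)}\rho$. Hence all $r$ linearizations have magnitude at most $N^{O(1)}\rho$ at $x_p$. For a tuple with a minor as above, integrate first over the $r$ coordinates of that minor. The conditional probability is at most
\[
\Bigl(\frac{N^{O(1)}\rho}{\gamma\sqrt\rho}\Bigr)^r=(N^{O(1)}\rho^{1/4})^r .
\]
A union bound over the list completes the proof.
\end{proof}

\subsection{The near-tie bound}
\begin{proposition}\label{prop:high}
Let $\mathcal E$ be a set of tame configurations, and let $\mathcal E^+$ be its $N^{-2}$-neighborhood. For every $\eps>0$,
\[
\Pr[x\in\mathcal E\text{ and }\mar(\alpha,x)\le\eps]\le\eps\bigl(n^{O(1)}\rho^{-2}\Pr[x\in\mathcal E^+]+\rho\bigr).
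\]
\end{proposition}
\begin{proof}
Write a near-tie as $|F|\le\eps$, where $F=s(B,C)-s(U,V)$ and $B\notin\{U,V\}$. Let $p$ be the light leaf of $B$. Then $\nabla_{x_p}F=g_C(x_p)/(|B||C|)$. This is almost surely nonzero, since its vanishing would put a point of $C$ on a line determined by the other points. Define scales using $Q=\{p\}$ and $\rho_0=\rho$.

Suppose the scale is zero. Then $B=A_k$ for a history that occurs in the $\rho$-cube of $x_p$, and $C,U,V\in\T(B)$. This cube meets $\mathcal E$, so it lies in $\mathcal E^+$. Condition on $x_{-p}$ and the cube. By Lemmas~\ref{lem:cube}, \ref{lem:code}, and~\ref{lem:crowd}, the total probability over all $p$ is at most
\[
n(2n)^3\,\frac\eps{\rho^2}\Bigl(n^{O(1)}\Pr[x\in\mathcal E^+]+H(\Lambda^{O(1)}\rho^{1/4})^r\Bigr).
\]
For large $c_2$, the second term contributes at most $\eps\rho^{r/8-2}\le\eps\rho/2$.

Suppose the scale is $j\ge1$, and let $y$ be the center of the $\rho_j$-cube of $x_p$. Then $\|g_C(y)\|\le N^{O(1)}\rho_j$. Taking $W=C$, $l=0$, and $q$ the light leaf of $C$ shows that $(x_{-p},y)$ is $N^{O(1)}\rho_j$-degenerate. Given $x_{-p}$, there are at most $H(2n)^3$ choices of $F$. By Lemmas~\ref{lem:cube} and~\ref{lem:generic}, these scales contribute at most
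\[
nH(2n)^3\sum_{j\ge1}\frac\eps{\rho_j^2}(\Lambda^{O(1)}\rho_j)^r\le\eps\sum_{j\ge1}\rho_j^{r/2-2}\le\eps\rho/2.\qedhere
\]
\end{proof}

\section{From near-ties to path complexity}\label{app:path}
\begin{proof}[Proof of Theorems~\ref{thm:path} and~\ref{thm:margin}]
Almost surely all distances are distinct. Every comparison is then a nonzero analytic function of $\alpha$, so $K$ is finite. On tame configurations, all comparisons are $M$-Lipschitz in $\alpha$, where $M=N^{O(1)}$. If the margin at $\alpha$ exceeds $M\eps$, the same run has positive margin at every exponent within $\eps$ of $\alpha$. Thus every exponent within $\eps$ of a zero of the margin has margin at most $M\eps$. For any set $\mathcal E$ of tame configurations, Fatou's lemma and Fubini's theorem give
\begin{equation}\label{eq:fatou}
\E[K\mathbf 1_{\mathcal E}]\le\liminf_{\eps\to0}\frac1\eps\int_I\Pr[x\in\mathcal E,\ \mar(\alpha,x)\le M\eps]\,d\alpha .
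\end{equation}

By~\eqref{eq:regular}, some $N=(nd/\sigma\delta)^{O(1)}$ makes $x$ regular with probability at least $1-\delta/2$. Let $\mathcal E$ be the set of regular configurations. Proposition~\ref{prop:low} supplies the first expression in $\Gamma(\delta)$ for every $d$, and the second for $d<128$. Proposition~\ref{prop:high} supplies the second for $d\ge128$. Theorem~\ref{thm:margin} follows directly. The first part of Theorem~\ref{thm:path} follows from~\eqref{eq:fatou} and Markov's inequality.

For the expectation, let $N$ range over the values $2^i(nd/\sigma)^2$, $i\ge0$. For $i=0$, let $\mathcal E_N$ be the set of $N$-tame configurations. For $i\ge1$, let it contain those that are $N$-tame but not $(N/2)$-tame. In the latter case no configuration in $\mathcal E_N^+$ is $(N/4)$-tame, so
\[
\Pr[x\in\mathcal E_N^+]\le n^2\Bigl(\frac4{N\sigma}\Bigr)^d+n\Pr[\|x_1-\mu_1\|>N/8]\le2N^{-d/2}.
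\]
Choose $c_2$ large enough that $M\rho\le1/N$. By~\eqref{eq:fatou} and Proposition~\ref{prop:high},
\[
\E[K\mathbf 1_{\mathcal E_N}]\le N^{O(1)}n^{O((\log n)/d)}\Pr[x\in\mathcal E_N^+]+O(1/N).
\]
When $d\ge c_I$, these terms sum to the stated bound. This part did not use $a_->0$.
\end{proof}

\section{Exact ERM in the Turing model}\label{app:erm}
Regard the $m$ instances as one configuration of $mn$ points. A \emph{joint run} is the concatenation of their runs at a common exponent, and its margin is the least of their margins. In the next lemma and its proof, $n$ denotes the total number of points.

\begin{lemma}[Every run has a witness with positive margin]\label{lem:sep}
Let $d\ge4$. There is $b=O(n+\log(d/\sigma\delta))$ such that, with probability at least $1-\delta$, every joint run that occurs on $I$ occurs somewhere on $I$ with margin at least $2^{-b}$.
\end{lemma}
\begin{proof}
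Choose $N$ so that $x$ is regular with probability at least $1-\delta/2$, and work on that event. There are at most $16^n$ comparisons. Each has the form $F=\sum_e\omega_ef_\alpha(\ell_e)$, where $\ell_e$ is the length of the pair $e$. The nonzero $\omega_e$ are reciprocals of integers of magnitude at most $n^2$, and $\sum_e|\omega_e|=2$. Call $(F_1,F_2)$ a \emph{test pair} if it consists of two comparisons with $F_1\ne\pm F_2$, or equals $(F,\partial_\alpha F)$ for a comparison $F$.

\emph{Test pairs have rank two.} For a unit vector $(t_1,t_2)$,
\[
\nabla_{x_p}(t_1F_1+t_2F_2)=\sum_{q\ne p}w_{pq}\,\ell_{pq}^{\alpha-2}(x_p-x_q),
\]
where $w_e=t_1\omega_e+t_2\omega'_e$ or $w_e=\omega_e(t_1+t_2\ln\ell_e)$. Some $|w_{pq}|$ is at least $N^{-O(1)}$. In the first case this holds because $(\omega,\omega')$ has a $2\times2$ minor of magnitude at least $n^{-8}$. In the second, $F$ involves at least two lengths, and these differ by at least $1/N$.

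If the displayed gradient has norm at most $N^{O(1)}\gamma$, then $x_q$ is within $N^{O(1)}\gamma$ of a line determined by the other points. Since $d\ge4$, this has probability at most $N^{O(1)}\gamma^3$. Take a union bound over the test pairs, over $p$ and $q$, and over a $\gamma$-net of $O(\gamma^{-2})$ values of $(t_1,t_2,\alpha)$. Except with probability $2^{O(n)}N^{O(1)}\gamma$, the Jacobian in $x$ of every test pair has both singular values at least $\gamma$, for all $\alpha\in I$.

\emph{Test pairs do not nearly vanish.} Fix $\alpha$. Where the preceding conclusion holds, some $2\times2$ submatrix of the Jacobian has least singular value at least $\gamma^2N^{-O(1)}$. Tile all coordinates by cubes of side $\rho=\gamma^2N^{-O(1)}$, with a large enough exponent. On a cube containing such a configuration, $(F_1,F_2)$ multiplies distances by at least $\rho$ on each slice along those two coordinates. So $|F_1|,|F_2|\le2\tau$ has conditional probability $O(\tau^2/\rho^4)$. Take a union bound over a net of $N^{O(1)}/\tau$ exponents, and apply Lemma~\ref{lem:cube} at the endpoints of $I$. Except with further probability $2^{O(n)}N^{O(1)}\tau/\gamma^8$:
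\begin{enumerate}[label=(\alph*)]
\item no test pair has $|F_1|,|F_2|\le\tau$ at any $\alpha\in I$;
\item no comparison has $|F|\le\tau$ at an endpoint of $I$.
\end{enumerate}
We can choose $\gamma$ and then $\tau$ so that the total failure probability is at most $\delta$ and $\log(1/\tau)=O(n+\log(N/\delta))$.

\emph{Moving to a witness.} Take any $\alpha\in I$, and orient the comparisons of its joint run as loser minus winner. No comparison appears with both signs, because a winning pair is merged. If all exceed $\tau/2$, we are done. Otherwise one of them satisfies $0\le F\le\tau/2$. By (a), all the others exceed $\tau$, and $|\partial_\alpha F|>\tau$. By (b), $\alpha$ is at distance at least $\tau N^{-O(1)}$ from the endpoints. Move $\alpha$ by a sufficiently small amount $\tau N^{-O(1)}$ in the direction that increases $F$. The joint run is unchanged, and its margin is now at least $\tau^2N^{-O(1)}$.
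\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Choose $N=(mnd/\sigma\delta)^{O(1)}$ so that the input is regular with probability at least $1-\delta/2$. An approximate test accepts all $N$-tame inputs and only $2N$-tame inputs. If it rejects, return any exponent.

Fix a precision $b$. Truncate the series $f_\alpha(t)=\sum_{j\ge1}\alpha^{j-1}(\ln t)^j/j!$ after $O(b+\log N)$ terms and round its coefficients. For any given comparison $F$, this yields in polynomial time a rational polynomial $P_F$ with $|P_F-F|\le2^{-b-2}$ on $I$.

A prefix of a joint run requires polynomially many inequalities $F\ge0$. Accept the prefix if some $\alpha\in I$ satisfies $P_F(\alpha)\ge2^{-b-1}$ for all of them. Such a system of univariate polynomial inequalities can be decided, and a solution approximated, in polynomial bit time~\cite{BPR}. Starting from the empty prefix, test all one-merge extensions of every accepted prefix.

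An accepted prefix really occurs, with positive margin. Hence at most $mn(1+\sum_jK_j)$ prefixes are accepted. Conversely, every joint run that occurs with margin at least $2^{-b}$ is accepted, together with its prefixes. Choose an accepted complete run of least loss, and return a rational point of $I$ within $2^{-b}N^{-O(1)}$ of a solution of its system. This point produces the same run. If no complete run is accepted, return any exponent.

For $d\ge4$, take $b$ from Lemma~\ref{lem:sep} with failure probability $\delta/2$. For $d\in\{2,3\}$, use Proposition~\ref{prop:low} and Fubini's theorem. On the regular event, the exponents with joint margin below $2^{-b}$ have expected measure at most $mHN^{O(1)}2^{-b}$. Choose $b=O(\log^2n+\log N)$ to make this at most $\delta^2/2$, and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
Use the same enumeration. In this model the expected number of changes of the merge sequence is $O(\kappa n^5\sqrt{\log n})$ per instance~\cite{Sharma}. So it suffices to establish (a) and (b) in the proof of Lemma~\ref{lem:sep}. Again let $n$ count all points.

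Except with probability $O(\kappa n^4\gamma)$, any two lengths differ by at least $\gamma$. For each test pair there are two lengths $\ell,\ell'$ in which its Jacobian determinant then has magnitude at least $\gamma n^{-O(1)}$. For two comparisons this comes from the minor of $(\omega,\omega')$. For $(F,\partial_\alpha F)$, the determinant is $\omega_e\omega_{e'}(\ell\ell')^{\alpha-1}\ln(\ell'/\ell)$. Tiling $[1,2]^2$ by squares of side $\gamma n^{-O(1)}$ shows that $|F_1|,|F_2|\le2\tau$ has probability at most $\kappa^2n^{O(1)}\tau^2/\gamma^4$ at each fixed exponent. Also, $|F|\le\tau$ has probability at most $\kappa n^{O(1)}\tau$. The same union bounds give $b=O(n+\log(\kappa/\delta))$.
\end{proof}

\section{Exponentially many trees without noise}\label{app:worst}
\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Fix $\alpha_0$ in the interior of $I$. Choose positive numbers $\theta,\lambda,\eta,o_1,\dots,o_k$, each sufficiently small given $n$, $I$, and its predecessors. Give four anchors $u_1,u_2,v_1,v_2$ the weights $1+\eta$, $1-\eta$, $z$, $z$, where $z$ is the power mean of order $\alpha_0$ of $1+\eta$ and $1-\eta$. Set the distances $u_1u_2$ and $v_1v_2$ to $1$, and the other anchor distances to $1+\theta$.

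Add points $p_1,q_1,\dots,p_k,q_k$ in this order, with weights $w(p_j)=1+o_j$ and $w(q_j)=1-o_j$. The $i$th added point is at distance $(1+i\lambda)w(y)$ from every anchor or earlier point $y$, except that $p_j$ and $q_j$ are at distance $1+\theta$. These distances are close to those of a regular simplex, so they are realized in $\R^n$.

The clusters $U=\{u_1,u_2\}$ and $V=\{v_1,v_2\}$ form first. As they grow, their power-mean distance stays above $1+\Omega(\theta/n^2)$. The added points therefore join them in order. The point $q_j$ joins the cluster that $p_j$ did not join, since its power-mean distance to the other is at least $1+\Omega(\theta/n)$. When $p_j$ is placed, the two clusters have equal sizes. So $p_j$ joins $U$ or $V$ according as
\[
E(\alpha)=\sum_{y\in U}w(y)^\alpha-\sum_{y\in V}w(y)^\alpha
\]
is negative or positive.

Initially $E$ crosses from negative to positive at $\alpha_0$, by strict monotonicity of power means. Suppose a sequence of $j-1$ choices occurs on an open interval in which its function $E$ has such a crossing. Just to the left of the crossing, $p_j$ joins $U$, and $E$ increases by $(1+o_j)^\alpha-(1-o_j)^\alpha$. Just to the right, $p_j$ joins $V$, and $E$ decreases by that amount. For small $o_j$, each new function crosses from negative to positive on its own side. By induction, all $2^k$ sequences of choices occur.
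\end{proof}

\end{document}
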